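\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xn}{x^{\natural}}
\newcommand{\x}[1]{x^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Global Minimization of the Log-sum Problem\\ with Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximity operator of the log-sum penalty has an explicit expression, and it is known exactly when the iteratively reweighted $\ell_1$ algorithm computes it. We study the corresponding questions for log-sum penalized least squares with a Gaussian matrix, Gaussian noise of positive variance, and a number of measurements proportional to the dimension. The replica method predicts the optimal value by minimizing a potential built from the scalar proximity operator. We prove that this prediction is correct if and only if the de Almeida--Thouless inequality holds at some minimizer of the potential. Suppose that the inequality is strict and that the minimizer is unique and nondegenerate. Then, with high probability, the global minimizer of the least squares problem is the only stationary point in a sublevel set of height proportional to the dimension, and the reweighted algorithm converges to it from anywhere in this set at a dimension-free linear rate. If these conditions hold along the path of penalties leading from the $\ell_1$ norm to the log-sum penalty, then the algorithm, started at zero and run with a slowly changing parameter, converges to the exact global minimizer.
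\end{abstract}

\section{Introduction}
For $\lambda,\epsilon>0$, let $p(t):=\lambda\log(1+|t|/\epsilon)$. Compressive sensing with the log-sum penalty leads to the problem
\begin{equation}\label{eq:P}\tag{P}
\min\Big\{F(x):=\frac12\|Ax-b\|^2+\sum_{i=1}^n p(x_i): x\in\R^n\Big\},
\end{equation}
where $A\in\R^{m\times n}$. It is convenient to put
$$
\theta:=\lambda/\epsilon,\qquad a:=1/\epsilon,\qquad \kappa:=\lambda/\epsilon^2,\qquad\text{so that}\qquad p(t)=\theta\int_0^{|t|}\frac{du}{1+au}.
$$
We keep $\theta$ fixed and allow $a=0$, which is the Lasso. The usual method for \eqref{eq:P} is the iteratively reweighted $\ell_1$ algorithm \cite{CWB},
\begin{equation}\label{eq:irl1}
\x{k+1}\in\argmin\Big\{\frac12\|Ax-b\|^2+\sum_{i=1}^n\frac{\theta\,|x_i|}{1+a|\x{k}_i|}: x\in\R^n\Big\}.
\end{equation}

Prater-Bennette, Shen and Tripp \cite{PST} settled the case $A=I$. They gave the solution explicitly, and showed that \eqref{eq:irl1} finds it for all data and all initial guesses exactly when $\kappa\le1$, that is, when $F$ is convex. If $m<n$, however, $F$ is not convex for any $a>0$, and for general $A$ the problem is strongly NP-hard \cite{Chen}. One would still like to know whether the explicit formula describes the solution, and whether \eqref{eq:irl1} finds it.

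This paper addresses both questions in the following model. The entries of $A$ are independent $N(0,1/m)$ variables, $m/n\to\delta\in(0,\infty)$, and
$$
b=A\xn+\sigma e,
$$
where $\sigma>0$ and $e$ is an independent standard Gaussian vector. The signal $\xn$ is deterministic. The empirical law of its entries converges weakly, along with its second moment, to the law of a square integrable variable $X$.

The replica method predicts that $\min F/m$ tends to the minimum $V_*$ of a scalar potential $V$, and that the solution is a proximity operator applied to $\xn$ plus Gaussian noise \cite{RFG}. Each minimizer of $V$ carries a number $\chi$, the mean square slope of that operator divided by $\delta$. The inequality $\chi\le1$ is the de Almeida--Thouless condition \cite{AT,SX}. We prove three results.
\begin{itemize}
\item The predicted value is correct if and only if $\chi\le1$ at some minimizer of $V$ (Theorem~\ref{thm:value}). In particular, it is always wrong when $\sqrt\lambda\ge\epsilon$.
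\item Call $a$ \emph{stable} if $V$ has a unique minimizer, at which $V''>0$ and $\chi<1$. In that case, with high probability, \eqref{eq:irl1} converges linearly to the exact global minimizer from every initial guess with $F\le m(V_*+c)$. Here $c>0$ and the rate do not depend on $n$ (Theorem~\ref{thm:window}).
\item If all values in $[0,a]$ are stable, no initial guess is needed. It suffices to start at zero and raise the parameter from $0$ to $a$ over a bounded number of iterations (Theorem~\ref{thm:path}).
\end{itemize}

Earlier guarantees for stationary points of concave penalties, such as \cite{FXZ,LW}, assume restricted eigenvalue or restricted convexity conditions. Exact asymptotics for convex penalties follow from Gordon's inequality \cite{TOH,MM}. The log-sum penalty has been studied through state evolution and experiments in \cite{MO,MRO}. The closest rigorous work is \cite{VD}, which proves replica formulas for nonconvex models under a stability condition by matching Gordon's lower bound with message passing. The sufficiency half of Theorem~\ref{thm:value} follows that route. To our knowledge, the necessity half and the global optimality of \eqref{eq:irl1} are new.

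Our main tool, Proposition~\ref{prop:compare}, compares the stationary points of \eqref{eq:P} with those of $n$ independent copies of the scalar problem of \cite{PST}. The plan of conditioning on a stationary point by the Kac--Rice formula, and then applying a Gaussian comparison, comes from work on the TAP free energy \cite{FMM,CFM}; see also \cite{AMS}. The change of branch of a determinant at the stability line is familiar in the physics of spin glasses \cite{BrM,Plefka}.

Section~\ref{sec:scalar} introduces the prediction and proves the basic bounds. Section~\ref{sec:fail} determines when the prediction is correct. Section~\ref{sec:alg} treats the algorithm, and Section~\ref{sec:concl} concludes.

\section{The Scalar Prediction for Problem~\eqref{eq:P}}\label{sec:scalar}
Subsection~\ref{sub:basic} deals with scalar quantities only. Subsection~\ref{sub:bounds} relates them to $F$.

\subsection{Basic Properties}\label{sub:basic}
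Let $d(t):=-\kappa/(1+a|t|)^2$, which is $p''(t)$ for $t\ne0$. For $\nu>0$, put
$$
e_\nu(y):=\min_t\Big\{\frac\nu2(t-y)^2+p(t)\Big\},
$$
and let $\eta(y)$ be the minimizer. For $a=0$ this is soft thresholding. For $a>0$, Propositions 1 and 2 of \cite{PST} give a threshold $y_*>0$ such that $\eta(y)=0$ for $|y|<y_*$ and
\begin{equation}\label{eq:eta}
\eta(y)=\sign(y)\Big(\tfrac12(|y|-\epsilon)+\sqrt{\tfrac14(|y|+\epsilon)^2-\lambda/\nu}\Big)\qquad\text{for }|y|>y_*.
\end{equation}
If $\kappa\le\nu$, then $y_*=\theta/\nu$ and $\eta$ is continuous. If $\kappa>\nu$, then $\eta$ jumps at $y_*$ from $0$ to some $t_*>0$, and both values are minimizers there. In all cases, $\eta'=\nu/(\nu+d(\eta))>0$ for $|y|>y_*$.

Let $Z$ be standard normal and independent of $X$. For $s,\nu>0$, write $Y:=X+sZ$ and $\xi:=\eta(Y)$, and define
$$
\Phi(s,\nu):=\frac{\nu(s^2+\sigma^2)-\nu^2s^2}{2}+\frac1\delta\Big(\E e_\nu(Y)-\frac{\nu s^2}2\Big),\qquad V(s):=\sup_{\nu>0}\Phi(s,\nu),\qquad V_*:=\inf_{s>0}V(s).
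$$
We also write $U:=(\xi-X)/s$, $W:=Z-U$, and $[H]:=\delta^{-1}\E(\eta'(Y)H)$ for a random variable $H$.

\begin{lemma}\label{lem:V}
The supremum defining $V(s)$ is attained at a unique $\nu(s)$. The function $V$ is $C^1$, its minimizers form a nonempty compact subset of $(\sigma,\infty)$, and $V_*$ is continuous in $a$. At a critical point $s$ of $V$, with $\nu=\nu(s)$, we have $\nu<1$ and
\begin{equation}\label{eq:fp}
s^2=\sigma^2+\frac{\E(\xi-X)^2}{\delta},\qquad \frac{\E Z\xi}{\delta}=s(1-\nu),\qquad V(s)=\frac{\nu^2s^2}2+\frac{\E p(\xi)}\delta .
\end{equation}
If moreover $\kappa<\nu$, then
\begin{equation}\label{eq:V2}
V''(s)=\nu\Big(1-[U^2]+\frac{[UW]^2}{\nu+[W^2]}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The minimizer $\eta(Y)$ is almost surely unique, so $\Phi$ is $C^1$ with
$$
\Phi_s=\nu s(1-\nu)-\frac\nu\delta\E Z\xi,\qquad
\Phi_\nu=\frac{s^2+\sigma^2}2-\nu s^2+\frac1\delta\E\Big(\frac{(\xi-X)^2}2-sZ\xi\Big).
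$$
As a function of $\nu$, $\Phi$ is strictly concave and tends to $-\infty$. Also $\Phi_\nu>0$ for small $\nu$, because $\xi\to0$ as $\nu\to0$. Hence $\nu(s)$ exists, is unique, and is continuous in $(s,a)$. Using $\Phi_\nu=0$, we get
$$
V'(s)=\frac{\nu}{2s}\big(s^2-\sigma^2-\delta^{-1}\E(\xi-X)^2\big),
$$
which is negative for $s\le\sigma$. Next take $\nu=K/s^2$ with $K$ fixed. Then
$$
e_\nu(Y)-\nu s^2Z^2/2=\min_u\{Ku^2/2-KZu+p(X+su)\}.
$$
This is at least $-KZ^2/2$, and its lower limit as $s\to\infty$ is nonnegative because $p$ is nonnegative and coercive. Fatou's lemma gives $\liminf V\ge K/2$, so $V\to\infty$. Since $V$ decreases in $a$, this is uniform for bounded $a$. The claims on the minimizers and on $V_*$ follow.

The equations $\Phi_s=\Phi_\nu=0$ give \eqref{eq:fp}, and $\E Z\xi>0$ gives $\nu<1$. If $\kappa<\nu$, we may differentiate again, using $\partial_s\xi=\eta'Z$ and $\partial_\nu\xi=\eta'sW/\nu$. At the critical point,
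$$
\Phi_{ss}=\nu(1-\nu-[Z^2]),\qquad \Phi_{s\nu}=-s(\nu+[ZW]),\qquad \Phi_{\nu\nu}=-s^2(1+[W^2]/\nu).
$$
Substituting $Z=U+W$ in $V''=\Phi_{ss}-\Phi_{s\nu}^2/\Phi_{\nu\nu}$ yields \eqref{eq:V2}.
\end{proof}

At a critical point of $V$, define
$$
\chi:=\delta^{-1}\E\,\eta'(Y)^2\quad\text{if }\kappa\le\nu,\qquad \chi:=\infty\quad\text{if }\kappa>\nu.
$$
If $\kappa=\nu$, then \eqref{eq:eta} shows that $\eta'$ blows up like $(|y|-y_*)^{-1/2}$, so $\chi=\infty$ there too. Thus $\chi$ is finite exactly when $\kappa<\nu$. Gaussian integration by parts in \eqref{eq:fp} gives
\begin{equation}\label{eq:stein}
\E\,\eta'(Y)=\delta(1-\nu)\quad\text{if }\kappa\le\nu,\qquad \E\,\eta'(Y)<\delta(1-\nu)\quad\text{if }\kappa>\nu,
\end{equation}
where the deficit in the second case comes from the jumps.

As in the introduction, $a$ is \emph{stable} if $V$ has a unique minimizer, at which $V''>0$ and $\chi<1$. This is an open condition, by the continuity and uniform coercivity seen above. Since $\eta'\le\nu/(\nu-\kappa)$ when $\kappa<\nu$, equations \eqref{eq:fp}--\eqref{eq:stein} show that $a$ is stable if $\kappa<\nu\min\{\nu,\sigma^2/s^2\}$ at every critical point. In particular, the stable values always include an interval $[0,a_c)$ with $a_c>0$.

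From now on $s$ is a minimizer of $V$ and $\nu=\nu(s)$.

\begin{lemma}\label{lem:Psi}
Suppose $\chi\le1$. Let $Z,Z'$ be jointly Gaussian standard normal variables with correlation $\rho$, independent of $X$, and define $\Psi$ by
$$
\E\big(\eta(X+sZ)-\eta(X+sZ')\big)^2=2\delta s^2(1-\Psi(\rho)).
$$
Then $\Psi$ is continuous, $\Psi(1)=1$, and $1-\Psi(\rho)<\chi(1-\rho)$ for $-1\le\rho<1$.
\end{lemma}
\begin{proof}
Expanding in Hermite polynomials of $Z$ gives $1-\Psi(\rho)=\sum_{k\ge1}b_k(1-\rho^k)$ with $b_k\ge0$ and $\sum kb_k=\chi$. For $k\ge2$ we have $1-\rho^k<k(1-\rho)$. Some such $b_k$ is positive, since $\eta$ is not affine.
\end{proof}

The next lemma will control a determinant. For $z\ge\nu$, put
$$
f(z):=\delta(z-1-\log z)+\E\big(\log(z+d(\xi));\,\xi\ne0\big).
$$

\begin{lemma}\label{lem:f}
There is $\zeta\ge\nu$ such that $\zeta+d(\xi)$ is bounded below by a positive constant on $\{\xi\neq0\}$ and, for every complex $\omega$ with $|\omega|=1$,
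\begin{equation}\label{eq:circle}
\delta(\zeta\operatorname{Re}\omega-1-\log\zeta)+\E\big(\log|\zeta\omega+d(\xi)|;\,\xi\ne0\big)\le f(\zeta).
\end{equation}
If $\chi\le1$, one can take $\zeta=\nu$. If $\chi>1$, one can take $\zeta$ with $f(\zeta)<f(\nu)$.
\end{lemma}
\begin{proof}
Since $d\le0$, the function
$$
u(z):=zf'(z)=\delta(z-1)+\E\Big(\frac z{z+d(\xi)};\,\xi\ne0\Big)
$$
is convex and continuous on $[\nu,\infty)$, and it tends to $\infty$. If $\kappa>\nu$, then $u(\nu)<0$ by \eqref{eq:stein}. If $\kappa\le\nu$, then $u(\nu)=0$ and
\begin{equation}\label{eq:uprime}
\nu u'(\nu)=\delta\nu-\E\,\eta'(Y)^2+\E\,\eta'(Y)=\delta(1-\chi).
\end{equation}
For $\chi\le1$, take $\zeta=\nu>\kappa$. For $\chi>1$, the function $u$ is negative on an interval $(\nu,\zeta)$ and vanishes at $\zeta$, so $f(\zeta)<f(\nu)$. In both cases $u'(\zeta)\ge0$ and $\zeta+d(\xi)$ is bounded below as claimed.

Finally, $|\zeta\omega+d|^2=(\zeta+d)^2-2\zeta d\,(1-\operatorname{Re}\omega)$. By $\log(1+t)\le t$, the left side of \eqref{eq:circle} is at most $f(\zeta)-(1-\operatorname{Re}\omega)\zeta u'(\zeta)$.
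\end{proof}

\subsection{Bounds on the Optimal Value}\label{sub:bounds}
We call an event \emph{negligible} if its probability is $o(1/n)$. If an estimate fails only on a negligible event for each fixed tolerance, the same holds for a tolerance that tends to zero slowly enough. We use this without comment. All $o(\cdot)$ terms are uniform over the points under discussion, and $c,C$ denote positive constants independent of $n$.

To obtain constants that are uniform in $a$, we let the problem of size $n$ use a parameter $a_n\to a$, while the scalar quantities refer to $a$. Since $|\partial_ap(t)|\le\theta t^2/2$, replacing $a_n$ by $a$ changes $F$ by $o(n)$ on balls of radius $O(\sqrt n)$.

For $x\in\R^n$, write
$$
h:=x-\xn,\qquad r:=b-Ax,\qquad s_x:=\big(\sigma^2+\|h\|^2/m\big)^{1/2},\qquad \nu_x:=\frac{\|r\|}{s_x\sqrt m}.
$$
Fix any positive sequence $c_n\to0$, and put
$$
L_n:=\{x: F(x)\le m(V_*+c_n),\ |s_x-s|\le c_n\}.
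$$

We use Gordon's inequality \cite{Gordon,TOH}, combined with Gaussian concentration, in the following form. Let $B$ have $m$ or $m-1$ rows and independent $N(0,1/m)$ entries, and let $G$ be a standard Gaussian vector. Let $T$ be a compact subset of the ball of radius $R$, let $\psi$ be continuous, and let $\beta,t>0$. Then, with probability at least $1-\exp(-mt^2/(2\beta^2R^2))$,
\begin{equation}\label{eq:gordon}
\min_{v\in T}\{\beta\|Bv\|+\psi(v)\}\ge\E\min_{v\in T}\Big\{\beta\|v\|-\frac{\beta\ip Gv}{\sqrt m}+\psi(v)\Big\}-\frac{3\beta R}{\sqrt m}-t.
\end{equation}

\begin{lemma}\label{lem:lower}
Each of the following holds outside a negligible event.
\begin{enumerate}[(i)]
\item For fixed $\nu'>0$ and $C$, we have $F(x)\ge m\Phi(s_x,\nu')-o(n)$ whenever $s_x\le C$. This remains true if $p$ is replaced in $F$ by a continuous function with the same envelope $e_{\nu'}$.
\item We have $\min F\ge mV_*-o(n)$. If $F(x)\le m(V_*+c_n)$, then $s_x$ is within $o(1)$ of a minimizer of $V$.
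\item For $x\in L_n$, the empirical law of the entries of $x$ is within $o(1)$ of the law of $\xi$ in the bounded Lipschitz metric, and $\nu_x=\nu+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $r=Bv$ with $B=(A,\,e/\sqrt m)$ and $v=(-h,\sigma\sqrt m)$, so $\|v\|=s_x\sqrt m$. Fix $s'$ and put $\beta=\nu's'\sqrt m$. Use $\|r\|^2/2\ge\beta\|r\|-\beta^2/2$, and apply \eqref{eq:gordon} on the shell $|s_x-s'|\le\tau$. Up to a centered term that does not depend on $x$, and the sign of $G$, the resulting expression is
\begin{equation}\label{eq:aux}
m\nu's's_x-\frac{\beta^2}2-\nu's'\ip Gh+\sum_ip(x_i)
=\Phi_n(G)+\sum_i\mathcal{D}(x_i,\xn_i+s'G_i)-\frac{m\nu'}2(s_x-s')^2.
\end{equation}
Here $\mathcal D(t,y):=\frac{\nu'}2(t-y)^2+p(t)-e_{\nu'}(y)\ge0$, and
$$
\Phi_n(G):=m\frac{\nu'(s'^2+\sigma^2)-\nu'^2s'^2}2+\sum_i\Big(e_{\nu'}(\xn_i+s'G_i)-\frac{\nu's'^2G_i^2}2\Big).
$$
Since $\E\Phi_n(G)=m\Phi(s',\nu')+o(n)$, covering $[\sigma,C]$ by finitely many thin shells proves (i).

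(ii) Outside an exponentially unlikely event, $\|A\|\le C$, $\|b\|\le C\sqrt n$, and $\|Av\|\ge\|v\|/2$ for all $v$ with at most $cn$ nonzero entries. If $F(x)\le m(V_*+1)$, then at most $cn$ entries of $x$ exceed a large constant in modulus. Applying the last inequality to those entries gives $s_x\le C$. Now apply (i) with $\nu'=\nu(s')$ for $s'$ in a fine finite net of $[\sigma,C]$. It gives $F(x)\ge mV(s_x)-o(n)$, and (ii) follows.

(iii) Take $(s',\nu')=(s,\nu)$, and restrict the shell to those $x$ whose empirical law is at distance at least $\tau_0$ from the law of $\xi$. Put $y=\xn+sG$. The empirical law of $\eta(y)$ converges to that of $\xi$. So, with probability tending to one, every such $x$ has $|x_i-\eta(y_i)|\ge c$ for at least $cn$ indices. We may discard the small fraction of indices at which $y_i$ is large or close to $\pm y_*$. At the others, $\mathcal D(x_i,y_i)$ is bounded below by compactness. For $\tau$ small, \eqref{eq:gordon} and \eqref{eq:aux} therefore exclude these $x$ from $L_n$.

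It follows that $\sum p(x_i)=n\E p(\xi)+o(n)$ on $L_n$. Since also $F(x)=mV_*+o(n)$, the last identity in \eqref{eq:fp} gives $\|r\|^2=m\nu^2s^2+o(n)$.
\end{proof}

The matching upper bound uses the iteration argument of Bolthausen \cite{Bolt}.

\begin{lemma}\label{lem:upper}
Let $a_n=a$. If $\chi\le1$, then $\min F/m\to V_*$ in probability.
\end{lemma}
\begin{proof}
Here $\eta$ is Lipschitz. Let $x^0_i=\xn_i+\sqrt{\delta(s^2-\sigma^2)}$ and $z^0=b-Ax^0$, and iterate
$$
y^k=x^k+A^\top z^k,\qquad x^{k+1}=\eta(y^k),\qquad z^{k+1}=b-Ax^{k+1}+\Big(\frac1m\sum_i\eta'(y^k_i)\Big)z^k.
$$
State evolution \cite[Theorem 2 and Lemma 1]{BM} gives centered jointly Gaussian variables $N_k$, independent of $X$, with the following properties. The empirical law of $(\xn,y^k)$ converges, with second moments, to that of $(X,X+N_k)$. Moreover $\ip{z^k}{z^l}/m\to\E N_kN_l$, $\E N_0^2=s^2$, and
$$
\E N_{k+1}N_{l+1}=\sigma^2+\delta^{-1}\E\,(\eta(X+N_k)-X)(\eta(X+N_l)-X).
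$$
By \eqref{eq:fp}, every $N_k$ has variance $s^2$. The correlation $\rho_k$ of $N_k$ and $N_{k+1}$ thus satisfies $\rho_{k+1}=\Psi(\rho_k)$, and $\rho_k\to1$ by Lemma~\ref{lem:Psi}. By \eqref{eq:stein}, the coefficient of $z^k$ above tends to $1-\nu$. Hence
$$
\lim_{n\to\infty}\frac{F(x^{k+1})}m=\frac{s^2}2\big(1-2(1-\nu)\rho_k+(1-\nu)^2\big)+\frac{\E p(\xi)}\delta,
$$
which tends to $V_*$ as $k\to\infty$. Lemma~\ref{lem:lower}(ii) completes the proof.
\end{proof}

\section{The Scalar Prediction May Fail}\label{sec:fail}
We now count the stationary points in $L_n$. The first step is a bound on a random determinant. It starts from a moment formula for Wishart minors (see \cite{DMO}), which we derive for completeness.

\begin{lemma}\label{lem:det}
Let $B$ be an $(m-1)\times k$ matrix with independent $N(0,1/m)$ entries. Let $K$ be symmetric and $\Sigma$ positive definite. For every $z>0$,
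$$
\Big(\E\det\big(\Sigma^{1/2}B^\top B\Sigma^{1/2}+K\big)^2\Big)^{1/2}\le 3m^{3/2}z\max_{|\omega|=1}e^{m(z\operatorname{Re}\omega-1-\log z)}\,|\det(K+z\omega\Sigma)|.
$$
\end{lemma}
\begin{proof}
By congruence and rotation invariance, assume that $\Sigma=I$ and that $mK$ is diagonal with entries $k_i$. Put $l=m-1$ and $H=mB^\top B$, and let $(l)_j$ denote the falling factorial.

Take index sets $S,T$ of size at most $l$, with $|S\cap T|=j$. By Gram--Schmidt, the principal minor $\det H_{S\cap T}$ is a product of independent chi-square variables, and its second moment is $(l)_j(l+2)_j$. Given the columns in $S\cap T$, the remaining factors of $\det H_S$ and $\det H_T$ are independent, with means $(l-j)_{|S|-j}$ and $(l-j)_{|T|-j}$. Therefore
$$
\E\det H_S\det H_T=(l)_{|S|}(l)_{|T|}\frac{(l+2)_j}{(l)_j}=(l+1)(l+2)\int_0^1(l)_{|S|}(l)_{|T|}(1-u)u^{l-j}\,du .
$$
The first and last expressions both vanish if $|S|$ or $|T|$ exceeds $l$.

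By Cauchy's formula, $(l)_i$ is the average of $l!\,e^tt^{i-l}$ over any circle centered at $0$. Expanding $\det(H+mK)$ in principal minors, we obtain
$$
\E\det(H+mK)^2=(l+1)(l+2)\,l!^2\int_0^1(1-u)\operatorname*{avg}_{t,t'}\ e^{t+t'}\Big(\frac u{tt'}\Big)^l\prod_i\Big(k_i^2+k_i(t+t')+\frac{tt'}u\Big)du.
$$
Choose $t=mz\sqrt u\,e^{\mathrm i\phi}$ and $t'=mz\sqrt u\,e^{\mathrm i\phi'}$. Define a real $\psi$ by $\cos\psi=\sqrt u\cos\frac{\phi-\phi'}2$, and put $\omega_\pm=e^{\mathrm i(\phi+\phi')/2\pm\mathrm i\psi}$. Then
$$
t+t'=mz(\omega_++\omega_-),\qquad tt'/u=(mz)^2\omega_+\omega_-.
$$
The quantity being averaged thus has modulus $\prod_\pm(mz)^{-l}|e^{mz\omega_\pm}\det(mK+mz\omega_\pm I)|$. It remains to use $l!/m^l\le e\sqrt m\,e^{-m}$.
\end{proof}

Let $\partial p(t)=\{p'(t)\}$ for $t\ne0$ and $\partial p(0)=[-\theta,\theta]$, and let $\Gamma\subset\R^2$ be the graph of $\partial p$. Let $\mu$ be the measure on $\Gamma$ given by $dt$ where $t\ne0$, and by length on the vertical segment. We set
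$$
\partial F(x):=\{w-A^\top r:(x,w)\in\Gamma^n\},
$$
where $(x,w)\in\Gamma^n$ means that $(x_i,w_i)\in\Gamma$ for all $i$. The point $x$ is \emph{stationary} if $0\in\partial F(x)$. Stationary points are the fixed points of \eqref{eq:irl1}, and they include the global minimizers. With $S$ the support of $x$, put
$$
D:=\operatorname{diag}(d(x_i))_{i\in S},\qquad M:=A_S^\top A_S+D,\qquad \Sigma:=I-\frac{hh^\top}{ms_x^2}.
$$
Let $\varphi$ be the standard normal density.

\begin{lemma}\label{lem:KR}
For fixed $x$, let $q_x(w,v)$ be the joint density of $(A^\top r,\nu_x)$. The expected number of stationary points having a measurable property $\mathcal E$ is
\begin{equation}\label{eq:KR}
\int_{\Gamma^n}\int_0^\infty q_x(w,v)\,\E\big(|\det M|\,\mathbf 1_{\mathcal E}\,\big|\,A^\top r=w,\ \nu_x=v\big)\,dv\,d\mu^n(x,w).
\end{equation}
Under this conditioning,
\begin{equation}\label{eq:cond}
A^\top A=\frac{ww^\top}{\|r\|^2}+\Sigma^{1/2}B^\top B\Sigma^{1/2},
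\end{equation}
where $B$ is $(m-1)\times n$ with independent $N(0,1/m)$ entries. If $(x,w)\in\Gamma^n$, $s_x=s+o(1)$ and $v=\nu+o(1)$, then
\begin{equation}\label{eq:density}
q_x(w,v)\le e^{-m(\nu-1-\log\nu)+o(n)}\prod_{i=1}^n\frac1{\nu s}\varphi\Big(\frac{x_i+w_i/\nu-\xn_i}s\Big).
\end{equation}
\end{lemma}
\begin{proof}
A stationary point with $r=0$ forces $x=0$ and $b=0$, so we may assume $r\neq 0$. Fix the support and the signs of $x$, and regard $w-A^\top r$ as a smooth function of $(x_S,w_{S^c})$ and $(A,e)$. Its Jacobian determinant in $(x_S,w_{S^c})$ is $\det M$. It is a submersion in $(A,e)$, since $A$ can be varied freely while $e$ keeps $r$ fixed. Its zero set is therefore a manifold, and by Sard's theorem almost surely no zero has $\det M=0$. The coarea formula on this manifold gives the Kac--Rice formula \eqref{eq:KR}; compare \cite[Chapter 6]{AW}.

The vector $r$ has law $N(0,s_x^2I)$. Gaussian regression gives $A=-rh^\top/(ms_x^2)+\tilde A\Sigma^{1/2}$, where $\tilde A$ has the law of $A$ and is independent of $r$. Splitting $A$ into its parts along $r$ and orthogonal to $r$ yields \eqref{eq:cond}.

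Given $r$ with $\nu_x=v$, the vector $A^\top r$ has law $N(-v^2h,v^2s_x^2\Sigma)$. Here $\det\Sigma=\sigma^2/s_x^2$ and $\Sigma^{-1}=I+hh^\top/(m\sigma^2)$. Put $g=w+v^2h$ and $t=v-v^2$. From $2t\ip gh\le\ip gh^2/(m\sigma^2)+t^2m\sigma^2$ we get
$$
\|w+vh\|^2=\|g+th\|^2\le g^\top\Sigma^{-1}g+t^2ms_x^2.
$$
The conditional density at $w$ is thus at most
$$
\frac{s_x}\sigma\,e^{m(1-v)^2/2}\prod_i\frac1{vs_x}\varphi\Big(\frac{h_i+w_i/v}{s_x}\Big).
$$
The density of $\nu_x$ at $v$ is $\exp(m\log v+m(1-v^2)/2+o(n))$. Multiply the two. Since $\|w\|$ and $\|h\|$ are $O(\sqrt n)$, replacing $(s_x,v)$ by $(s,\nu)$ costs a factor $e^{o(n)}$.
\end{proof}

For $\iota\in[0,1]$, define a measure on $\Gamma$ by
$$
d\pi_i^\iota(t,w):=\frac1{\nu s}\varphi\Big(\frac{t+w/\nu-\xn_i}s\Big)j(t)\,d\mu,\qquad j(0):=1,\quad j(t):=|\nu+d(t)|+\iota\ \ (t\ne0),
$$
and let $\pi^\iota:=\bigotimes_i\pi^\iota_i$. A point $(t,w)$ of $\Gamma$ is a stationary point of the scalar problem with datum $y=t+w/\nu$. Let $\Gamma_0$ be the part of $\Gamma$ on which $t$ is a global minimizer of that problem. The complement $\Gamma\setminus\Gamma_0$ consists of the spurious fixed points described in \cite{PST}. It is bounded, and it is empty when the scalar problem is convex.

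A change of variables shows that, under $\pi_i^0$ restricted to $\Gamma_0$, the datum $y$ has law $N(\xn_i,s^2)$. Uniformly in $i$, the density and the mass of $\pi^\iota_i$ are bounded, and $\pi^\iota_i(\Gamma_0)\le1+C\iota$.

Given $\alpha_n\to0$, call $(x,w,v)\in\Gamma^n\times(0,\infty)$ \emph{regular} if the following four numbers are at most $\alpha_n$: $|s_x-s|$, $|v-\nu|$, the distance from the empirical law of $x$ to the law of $\xi$, and $\big||S|/n-\PP(\xi\ne0)\big|$. A stationary point $x$ is regular if $(x,A^\top r,\nu_x)$ is.

\begin{proposition}\label{prop:compare}
For a suitable $\alpha_n\to0$, outside a negligible event every stationary point in $L_n$ is regular. Fix $\iota\in(0,1]$, or $\iota=0$ if $\kappa<\nu$. Then the probability that some regular stationary point has a property $\mathcal E$ is at most
\begin{equation}\label{eq:compare}
e^{n(f(\zeta)-f(\nu))+o(n)}\int_{\mathrm{regular}}\PP(\mathcal E\mid A^\top r=w,\ \nu_x=v)^{1/2}\,dv\,d\pi^\iota(x,w).
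\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:lower} gives the first three conditions of regularity. Under these, \eqref{eq:cond} shows that the conditional mean of $|\det M|$ is at most $C^n$. So the integrand in \eqref{eq:KR} is at most $C^n$ times the density of $\pi^1$. The expected number of such stationary points with more than $\tau n$ entries in $\{0<|t|\le\tau'\}$ is then at most $C^n(\tau')^{\tau n}$. For each $\tau>0$, this is below $e^{-n}$ if $\tau'$ is small. Together with weak convergence, this gives the fourth condition.

Now consider a regular triple. By \eqref{eq:cond}, Lemma~\ref{lem:det} applies to $M$, with covariance $\Sigma_{SS}$, with $K=D+w_Sw_S^\top/\|r\|^2$, and with $z=\zeta$. The matrix $K+\zeta\omega\Sigma_{SS}$ differs from $D+\zeta\omega I$ by a matrix of bounded norm and rank at most two. Let $c_0>0$ be a lower bound for $\zeta+d(\xi)$ on $\{\xi\ne0\}$, and divide row $i$ by $\max\{|d(x_i)+\zeta\omega|,c_0\}$. The resulting matrix has bounded norm and at most two singular values above $1$. Hence
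$$
|\det(K+\zeta\omega\Sigma_{SS})|\le C\prod_{i\in S}\max\{|d(x_i)+\zeta\omega|,c_0\}.
$$
By regularity, the logarithm of the right side is $n\E(\log|d(\xi)+\zeta\omega|;\xi\ne0)+o(n)$, uniformly in $\omega$. Lemmas~\ref{lem:f} and~\ref{lem:det} then bound the conditional $L^2$ norm of $\det M$ by $e^{nf(\zeta)+o(n)}$. Regularity also gives
$$
e^{-m(\nu-1-\log\nu)}\le e^{-nf(\nu)+o(n)}\prod_ij(x_i).
$$
Insert these bounds and \eqref{eq:density} in \eqref{eq:KR}, and use the Cauchy--Schwarz inequality.
\end{proof}

We can now decide when the prediction holds.

\begin{theorem}\label{thm:value}
Fix $a\ge0$ in the Gaussian model of the introduction.
\begin{enumerate}[(i)]
\item If $\chi\le1$ at some minimizer of $V$, then $\min F/m\to V_*$ in probability.
\item Otherwise there is $c>0$ such that $\PP(\min F\ge m(V_*+c))\to1$.
\end{enumerate}
Case (ii) occurs whenever $\sqrt\lambda\ge\epsilon$.
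\end{theorem}
\begin{proof}
Item (i) is Lemma~\ref{lem:upper}. The last sentence holds because then $\kappa\ge1>\nu$.

Suppose that (ii) fails. Then there is $c_n\to0$ such that $\PP(\min F\le m(V_*+c_n))\ge n^{-1/2}$ along a subsequence. By Lemma~\ref{lem:lower}, we may assume that $s_x\in[\sigma,C]$ at a global minimizer. Cut this interval into $\lceil\log n\rceil$ equal parts and select the most likely one. Along a further subsequence the selected parts converge to a point $s$, which minimizes $V$. After enlarging $c_n$, the event that $L_n$ contains a stationary point is therefore not negligible.

Since $\chi>1$ at $s$, we have $f(\zeta)<f(\nu)$. If $\kappa\le\nu$, then $\Gamma=\Gamma_0$ and $\pi^\iota$ has mass at most $e^{C\iota n}$. For small $\iota$, the bound \eqref{eq:compare} is exponentially small, a contradiction.

Now let $\kappa>\nu$. Fix $\alpha>0$. Call an index $i$ \emph{bad} if $\alpha<|x_i|<t_*-\alpha$, or if $x_i=0$ and $|w_i|>\nu y_*+\alpha$. We claim that, outside a negligible event, every stationary point in $L_n$ has $o(n)$ bad indices. For the first kind this follows from Lemma~\ref{lem:lower}(iii).

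For the second kind, define $\tilde p(t)=\nu y_*|t|-\nu t^2/2$ for $|t|\le t_*$, and $\tilde p=p$ elsewhere. Since $0$ and $t_*$ both solve the scalar problem at $y_*$, the function $\tilde p$ is continuous and $\tilde p\le p$. Since $\tilde p(t)+\nu(t-y)^2/2$ is affine on $[0,t_*]$ and on $[-t_*,0]$, it has the same envelope $e_\nu$ as $p$. Let $\tilde F$ be the corresponding objective. Suppose there are at least $\tau n$ indices of the second kind. Let $\Delta_i=t\sign(w_i)$ at those indices and $\Delta_i=0$ elsewhere, where $0<t<t_*$. As $\|A\|\le C$, Lemma~\ref{lem:lower}(i) gives
$$
m\Phi(s_{x+\Delta},\nu)-o(n)\le\tilde F(x+\Delta)\le mV_*+o(n)-\alpha\tau tn+Ct^2n.
$$
But $|s_{x+\Delta}-s|\le Ct+o(1)$, $\Phi(s,\nu)=V_*$ and $\Phi_s(s,\nu)=0$. This is impossible for a small fixed $t$, which proves the claim.

The points of $\Gamma$ that are not bad have $\pi_i^\iota$-mass at most $1+C(\iota+\alpha)$. So the set of $(x,w)$ with $o(n)$ bad indices has $\pi^\iota$-mass at most $e^{C(\iota+\alpha)n+o(n)}$. For small $\iota$ and $\alpha$, the bound \eqref{eq:compare} is again exponentially small.
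\end{proof}

\section{The Reweighted $\ell_1$ Algorithm Succeeds at Stable Parameters}\label{sec:alg}
In this section $a$ is stable. Then $\kappa<\nu$ and $\zeta=\nu$, so the factor in front of \eqref{eq:compare} is $e^{o(n)}$. Under $\pi^0$, the variables
$$
Z_i:=(x_i+w_i/\nu-\xn_i)/s
$$
are independent standard normal, and $x_i$ is the value of the scalar proximity operator at $\xn_i+sZ_i$. We write $\mathbf Z=(Z_i)$, so that $w=\nu(s\mathbf Z-h)$. Given $\alpha_n'\to0$, call a regular triple \emph{typical} if the empirical law of $(\xn_i,Z_i)$ is within $\alpha_n'$ of the law of $(X,Z)$ in the quadratic Wasserstein distance.

\begin{lemma}\label{lem:transfer}
For a suitable $\alpha'_n\to0$, outside a negligible event every stationary point in $L_n$ is typical. If a property has conditional probability at most $e^{-cn}$ for all typical triples, then outside a negligible event no stationary point in $L_n$ has it.
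\end{lemma}
\begin{proof}
The Wasserstein distance is an $n^{-1/2}$-Lipschitz function of $\mathbf Z$ whose mean tends to zero. It therefore exceeds any fixed tolerance with exponentially small $\pi^0$-probability. Both statements now follow from Proposition~\ref{prop:compare}.
\end{proof}

The next two lemmas describe $F$ far from, and close to, a typical stationary point.

\begin{lemma}\label{lem:far}
Fix $\gamma>0$. For a typical triple, with conditional probability at least $1-e^{-cn}$, every $x'\in L_n$ satisfies $\|x'-x\|\le\gamma\sqrt n$.
\end{lemma}
\begin{proof}
Write $\Delta=x'-x$ and $h'=x'-\xn$. Since $s_x$ and $s_{x'}$ are $s+o(1)$ and $\sigma>0$, we have $\|\Delta\|\le2s\sqrt m$. Fix $\rho\in[-1,1]$. Consider the slice of those $x'$ with $|s_{x'}-s|\le c_n$ for which $\|\Delta\|^2/(2ms^2)$ is within $\tau$ of $1-\rho$. Below, $\approx$ and $\gtrsim$ allow errors that vanish, after division by $n$ or $\sqrt n$ as appropriate, when $n\to\infty$ and then $\tau\to0$.

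From $\|h'\|\approx\|h\|$, we get $\ip h\Delta\approx-ms^2(1-\rho)$. Hence $\|\Sigma^{1/2}\Delta\|^2\approx ms^2(1-\rho^2)$. Typicality and \eqref{eq:fp} give $\ip{\mathbf Z}h\approx ms(1-\nu)$. Therefore
$$
\|r\|-\frac{\ip w\Delta}{\|r\|}\approx\rho s\sqrt m-\frac{\ip{\mathbf Z}{h'}}{\sqrt m}.
$$
By \eqref{eq:cond}, $\|b-Ax'\|^2$ is the square of the left side plus $\|B\Sigma^{1/2}\Delta\|^2$. The Cauchy--Schwarz inequality gives
$$
\|b-Ax'\|\gtrsim\rho\Big(\rho s\sqrt m-\frac{\ip{\mathbf Z}{h'}}{\sqrt m}\Big)+\sqrt{1-\rho^2}\,\|B\Sigma^{1/2}\Delta\|.
$$
Linearize the squared residual as in Lemma~\ref{lem:lower}, with $\beta=\nu s\sqrt m$, and apply \eqref{eq:gordon} to the last term. The vector $\Sigma^{1/2}\Delta-h'$ is a bounded multiple of $h$, so $\ip G{\Sigma^{1/2}\Delta}$ may be replaced by $\ip G{h'}$. The right side above then becomes
$$
s\sqrt m-\ip{\mathbf Z'}{h'}/\sqrt m,\qquad\text{where }\mathbf Z':=\rho\mathbf Z+\sqrt{1-\rho^2}\,G.
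$$
We arrive at \eqref{eq:aux} for $x'$, with $\mathbf Z'$ in place of $G$.

By typicality, $\E_G\Phi_n(\mathbf Z')\approx mV_*$. By strong convexity, $\mathcal D(t,y)\ge(\nu-\kappa)(t-\eta(y))^2/2$. By Lemma~\ref{lem:Psi}, with probability tending to one over $G$,
$$
\|\eta(\xn+s\mathbf Z')-x\|^2\approx2ms^2(1-\Psi(\rho))\le 2ms^2\chi(1-\rho)\approx\chi\|\Delta\|^2 .
$$
Thus $\|x'-\eta(\xn+s\mathbf Z')\|\gtrsim(1-\sqrt\chi)\|\Delta\|$. With exponentially high probability, we conclude that on the slice
$$
F(x')\gtrsim mV_*+\tfrac12(\nu-\kappa)(1-\sqrt\chi)^2\|\Delta\|^2.
$$
Finitely many slices, with $\tau$ small in terms of $\gamma$, cover the range $\|\Delta\|\ge\gamma\sqrt n$. None of them meets $L_n$.
\end{proof}

\begin{lemma}\label{lem:near}
There are $\gamma,c_0>0$ such that, for a typical triple, with conditional probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:mono}
\|A\Delta\|^2+\ip{w'-w}\Delta\ge c_0\|\Delta\|^2\qquad\text{whenever }\|\Delta\|\le\gamma\sqrt n\text{ and }(x+\Delta,w')\in\Gamma^n.
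\end{equation}
\end{lemma}
\begin{proof}
Fix $\alpha>0$. For an index set $T$, define a diagonal matrix $\Lambda$, with $\kappa$ and $d$ evaluated at $a_n$, by
$$
\Lambda_{ii}=\begin{cases}
\min_{|t-x_i|\le\alpha}d(t),&i\notin T,\ x_i\ne0;\\
\alpha^{-1/2}-\kappa,&i\notin T,\ x_i=0,\ |w_i|\le\theta-\sqrt\alpha;\\
-\kappa,&\text{otherwise.}
\end{cases}
$$
The graph $\Gamma$ has slope $d\ge-\kappa$ away from the origin and jumps upward there. Taking $T=\{i:|\Delta_i|>\alpha\}$, we get $\ip{w'-w}\Delta\ge\Delta^\top\Lambda\Delta$ and $|T|\le\gamma^2n/\alpha^2$. It suffices to prove that $A^\top A+\Lambda\succeq c_0I$ for all $T$ of this size.

Let $\kappa<z\le\nu$, and put $R=(\Lambda+zI)^{-1}$, $\hat h=h/(s_x\sqrt m)$ and $\hat w=w/\|r\|$. Consider
$$
I_1:=z\Big(1+\frac{\tr R}m\Big),\qquad I_2:=z\Big(\hat h^\top R\hat h-\frac{(\hat h^\top R\hat w)^2}{1+\hat w^\top R\hat w}\Big).
$$
The entries of $R$ are bounded. By typicality, the entries of $(x,\sqrt m\hat h,\sqrt m\hat w)$ converge empirically, with second moments, to $(\xi,U,W)$. As $n\to\infty$ and then $\alpha$ and $|T|/n$ tend to zero, the averages in $I_1$ and $I_2$ therefore converge, uniformly in $T$, to the expectations in which $R_{ii}$ is replaced by $\mathbf 1_{\xi\ne0}/(z+d(\xi))$.

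The limit of $I_1$ is $1+u(z)/\delta$, with $u$ as in Lemma~\ref{lem:f}. By \eqref{eq:uprime}, it is below $1$ for $z$ slightly smaller than $\nu$. By \eqref{eq:V2}, the limit of $I_2$ at $z=\nu$ is $1-V''(s)/\nu<1$. We can thus fix $z<\nu$ and $\alpha$ so that $I_1,I_2\le1-c$ whenever $n$ is large and $|T|/n$ is small.

By the Sherman--Morrison formula, the bound on $I_2$ shows that
$$
N:=\Lambda+\hat w\hat w^\top+z\Sigma=R^{-1}+\hat w\hat w^\top-z\hat h\hat h^\top
$$
is positive definite and that $\tr N^{-1}=\tr R+O(1)$. Normalize $\Delta$ so that $v=\Sigma^{1/2}\Delta$ is a unit vector, and put $\beta=z/I_1$. By \eqref{eq:cond},
$$
\Delta^\top(A^\top A+\Lambda)\Delta\ge2\beta\|Bv\|-\beta^2+\Delta^\top N\Delta-z.
$$
The unconstrained minimum of $\Delta^\top N\Delta-2\beta\ip Gv/\sqrt m$ has mean $-\beta^2\tr(N^{-1}\Sigma)/m$, and $\Sigma\preceq I$. So \eqref{eq:gordon} bounds the minimum of the right side from below by
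$$
2\beta-\beta^2(1+\tr R/m)-z-t-o(1)=z/I_1-z-t-o(1).
$$
For a small fixed $t$ this exceeds a positive constant, and the failure probability is at most $e^{-c_1n}$, with $c_1$ independent of $T$. Since $\Sigma\succeq(\sigma/s_x)^2I$, we obtain $A^\top A+\Lambda\succeq c_0I$. Finally, choose $\gamma$ so small that there are at most $e^{c_1n/2}$ sets $T$ to consider.
\end{proof}

The two theorems below are our main results on the algorithm.

\begin{theorem}\label{thm:window}
In the Gaussian model of the introduction, let $\mathcal K$ be a compact set of stable values. There is $c\in(0,1)$ such that, for each $a\in\mathcal K$, the following hold with probability tending to one.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:P} has a unique solution $\hat x$, and $F(\hat x)=mV_*+o(n)$. If $F(x)\le m(V_*+c)$ and $g\in\partial F(x)$, then
\begin{equation}\label{eq:growth}
\ip g{x-\hat x}\ge c\|x-\hat x\|^2,\qquad F(x)-F(\hat x)\ge\frac c2\|x-\hat x\|^2.
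\end{equation}
In particular, $\hat x$ is the only stationary point with $F\le m(V_*+c)$.
\item For every initial guess with $F(\x0)\le m(V_*+c)$, the iterates \eqref{eq:irl1} satisfy
$$
\frac c2\|\x k-\hat x\|^2\le F(\x k)-F(\hat x)\le\Big(1+\frac{c^2}4\Big)^{-k}\big(F(\x0)-F(\hat x)\big).
$$
\item With $y=\hat x+A^\top(b-A\hat x)/\nu$, we have $\hat x=\eta(y)$. The empirical law of $(\xn_i,y_i)$ is within $o(1)$ of the law of $(X,X+sZ)$ in the quadratic Wasserstein distance.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\mathcal G(c)$ be the event that $\{F\le m(V_*+c)\}$ is empty, or that \eqref{eq:growth} holds on it for some global minimizer $\hat x$. We first show that $\mathcal G(c_n)$ fails only on a negligible event whenever $a_n\to a\in\mathcal K$ and $c_n\to0$.

Since $V$ has a unique minimizer and $V_*$ is continuous in $a$, Lemma~\ref{lem:lower}(ii) places the sublevel set inside $L_n$, defined with a possibly larger null sequence. If the sublevel set is not empty, it contains a global minimizer $\hat x$. By Lemma~\ref{lem:transfer}, the conclusions of Lemmas~\ref{lem:near} and~\ref{lem:far} hold at $\hat x$, with the same $\gamma$. The left side of \eqref{eq:mono} is $\ip g\Delta$ for the corresponding $g\in\partial F(\hat x+\Delta)$. So the first inequality in \eqref{eq:growth} holds, with the constant $c_0\ge c_n$, on a ball around $\hat x$ that contains $L_n$. Integrating along rays gives the second.

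Suppose now that no fixed $c$ makes $\PP(\mathcal G(c))\to1$ for all $a\in\mathcal K$. Then we can choose $c_n\to0$ and a convergent sequence $a_n\in\mathcal K$ for which $\mathcal G(c_n)$ fails with probability at least $1/n$ for infinitely many $n$. This is a contradiction. Lemma~\ref{lem:upper} shows that the sublevel set is not empty and gives the value of $F(\hat x)$.

(ii) Let $\omega^{k}_i=\theta/(1+a|\x k_i|)$. On $[0,\infty)$, $p$ is concave, and $p'$ is $1$-Lipschitz because $\kappa<1$. So the tangent to $p$ at $|\x k_i|$ exceeds $p$ at $|\x{k+1}_i|$ by at least $(\omega_i^{k+1}-\omega_i^k)^2/2$. Hence
$$
F(\x k)-F(\x{k+1})\ge\tfrac12\|\omega^{k+1}-\omega^k\|^2,
$$
and the iterates stay in the sublevel set. The optimality condition for \eqref{eq:irl1} provides $g\in\partial F(\x{k+1})$ with $\|g\|\le\|\omega^{k+1}-\omega^k\|$. Put $\Delta=\x{k+1}-\hat x$, so that $\|\Delta\|\le\|g\|/c$ by \eqref{eq:growth}. Since $F+\frac12\|\cdot\|^2$ is convex,
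$$
F(\x{k+1})-F(\hat x)\le\ip g\Delta+\tfrac12\|\Delta\|^2\le\frac{2\|g\|^2}{c^2}\le\frac4{c^2}\big(F(\x k)-F(\x{k+1})\big).
$$
This is the stated contraction.

(iii) By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, $\hat x\in L_n$ with probability tending to one if $c_n\to0$ slowly enough. By Lemma~\ref{lem:transfer}, it is typical.
\end{proof}

\begin{theorem}\label{thm:path}
In the Gaussian model of the introduction, suppose that every value in $[0,a]$ is stable. There are constants $J$, $C$ and $q<1$, independent of $n$, with the following property. Start from $\x0=0$, and perform step $k=0,1,\ldots$ of \eqref{eq:irl1} with $a$ replaced by $a^{(k)}=a\min\{k/J,1\}$. Then, with probability tending to one,
$$
\|\x k-\hat x\|^2\le Cnq^{k}\qquad\text{for all }k\ge J,
$$
where $\hat x$ is the unique global minimizer of \eqref{eq:P}.
\end{theorem}
\begin{proof}
Take $c$ from Theorem~\ref{thm:window} for $\mathcal K=[0,a]$, and put $q=(1+c^2/4)^{-1}$. Let $F_k$ and $V_k$ denote $F$ and $V_*$ at the parameter $a^{(k)}$. Choose $J$ so that $|V_{k+1}-V_k|\le(1-q)c/2$ for all $k$. With probability tending to one, Theorem~\ref{thm:window} holds at all $J+1$ parameters.

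We claim that $F_k(\x k)\le m(V_k+c)$ for $1\le k\le J$. Note that $F_{k+1}\le F_k$. The point $\x1$ solves the Lasso, so $F_1(\x1)\le mV_0+o(n)$, and the claim holds for $k=1$. If it holds for $k$, then Theorem~\ref{thm:window} gives
$$
F_{k+1}(\x{k+1})\le F_k(\x{k+1})\le m(V_k+qc)+o(n)\le m(V_{k+1}+c).
$$
Now apply Theorem~\ref{thm:window}(ii) with the initial guess $\x J$.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:path}, the global minimizer is thus found to within distance $\tau\le1$ by solving $O(\log(n/\tau))$ weighted Lasso problems.

\section{Conclusions}\label{sec:concl}
With Gaussian measurements and noise, the explicit proximity operator of the log-sum penalty predicts the optimal value of \eqref{eq:P} exactly when $\chi\le1$ at some minimizer of the potential. This places the associated scalar problem strictly inside the range where reweighting is known to be exact. When the inequality is strict and the minimizer of the potential is unique and nondegenerate, reweighting also solves the full nonconvex problem from any initial guess with $F\le m(V_*+c)$. A stable path from the Lasso supplies such a guess.

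The criterion is sharp for the predicted value, but we have not shown that the algorithm must fail when $\chi>1$. That question remains open here, as do the noiseless case and non-Gaussian matrices.

\begin{thebibliography}{99}\small
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, \emph{Stability of the Sherrington--Kirkpatrick solution of a spin glass model}, J. Phys. A, 11 (1978).
\bibitem{AMS} K. Asgari, A. Montanari, and B. Saeed, \emph{Local minima of the empirical risk in high dimension: general theorems and convex examples}, preprint, 2025.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{BM} M. Bayati and A. Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory, 57 (2011).
\bibitem{Bolt} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys., 325 (2014).
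\bibitem{BrM} A. J. Bray and M. A. Moore, \emph{Metastable states in spin glasses}, J. Phys. C, 13 (1980).
\bibitem{CWB} E. J. Cand\`es, M. B. Wakin, and S. P. Boyd, \emph{Enhancing sparsity by reweighted $\ell_1$ minimization}, J. Fourier Anal. Appl., 14 (2008).
\bibitem{CFM} M. Celentano, Z. Fan, and S. Mei, \emph{Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization}, Ann. Statist., 51 (2023).
\bibitem{Chen} Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin, \emph{Strong NP-hardness for sparse optimization with concave penalty functions}, Proc. ICML, 2017.
\bibitem{DMO} M. Drton, H. Massam, and I. Olkin, \emph{Moments of minors of Wishart matrices}, Ann. Statist., 36 (2008).
\bibitem{FXZ} J. Fan, L. Xue, and H. Zou, \emph{Strong oracle optimality of folded concave penalized estimation}, Ann. Statist., 42 (2014).
\bibitem{FMM} Z. Fan, S. Mei, and A. Montanari, \emph{TAP free energy, spin glasses and variational inference}, Ann. Probab., 49 (2021).
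\bibitem{Gordon} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985).
\bibitem{LW} P.-L. Loh and M. J. Wainwright, \emph{Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima}, J. Mach. Learn. Res., 16 (2015).
\bibitem{MM} L. Miolane and A. Montanari, \emph{The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning}, Ann. Statist., 49 (2021).
\bibitem{MO} K. Morita and M. Ohzeki, \emph{Sparse signal recovery using log-sum regularization and adaptive smoothing}, arXiv:2605.10626, 2026.
\bibitem{MRO} K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, \emph{Phase transition in compressed sensing using log-sum penalty and adaptive smoothing}, arXiv:2604.13511, 2026.
\bibitem{Plefka} T. Plefka, \emph{Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model}, J. Phys. A, 15 (1982).
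\bibitem{PST} A. Prater-Bennette, L. Shen, and E. E. Tripp, \emph{The proximity operator of the log-sum penalty}, arXiv:2103.02681, 2021.
\bibitem{RFG} S. Rangan, A. K. Fletcher, and V. K. Goyal, \emph{Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing}, IEEE Trans. Inform. Theory, 58 (2012).
\bibitem{SX} A. Sakata and Y. Xu, \emph{Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis}, J. Stat. Mech. (2018).
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, Proc. COLT, 2015.
\bibitem{VD} M. Vilucchio, Y. Dandi, et al., \emph{Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula}, preprint, 2025.
\end{thebibliography}

\end{document}
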